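# How Much Covariate Variation Does the Bootstrap Need in Nonlinear Panels with Interactive Fixed Effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with interactive fixed effects assumes that a fixed share of covariate variation survives the removal of the factors. We determine how small this share can be for the parametric bootstrap. We assume a smooth, strictly concave loglikelihood, bounded nonrandom covariates, a known number of bounded strong factors, and panel dimensions of the same order $n$. The bootstrap remains consistent when the share is of larger order than $1/n$, and this rate is sharp. For a class of designs with one covariate nearly spanned by the factors, and Fisher information $I\ge n^{1/2+\omega}$ for some $\omega>0$, we derive its limiting coverage. Coverage is below the nominal level if $I=O(n)$ and tends to zero if $I=o(n)$, even after a smooth transformation. In this class we also obtain a local minimax variance bound that can exceed $1/I$. Uniformly consistent estimation can be impossible although $I\to\infty$. Given the covariate's low-rank component, a shrinkage estimator attains the bound whenever the bound vanishes polynomially.

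## 1 Introduction

Interactive fixed effects allow unobserved characteristics to matter differently in different periods, without restricting their relation to the covariates. The slope is then identified only by the covariate variation that a factor structure cannot absorb. Following Bai (2009), the theory assumes that this is a fixed share of total variation. In applications the share can be small. Stocks of capital or knowledge, for example, differ greatly across firms and move slowly within firms.

For nonlinear models, Chen, Fernández-Val and Weidner (2021) derive the biased normal limit of the maximum likelihood estimator (MLE). Xu, Miao, Dhaene and Beyhum (2026), henceforth XMDB, show that the parametric bootstrap reproduces this limit. They find its intervals conservative in simulations and shorten them by monotone transformations. Both papers impose a non-collinearity condition with a fixed constant.

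We let that constant, $c_n$, tend to zero and ask how far these results extend. The loglikelihood is smooth and strictly concave, covariates and effects are bounded, the factors are strong and known in number, and $N$ and $T$ are of the same order $n$.

Our first result is that the bootstrap remains consistent whenever $nc_n\to\infty$. This holds for any fixed number of covariates and requires no further structure on them.

Our second result shows that this rate cannot be improved. We consider one covariate that is nearly spanned by the factors, with loadings different from those of the outcome. Estimation error in the factors then adds a spurious amount $K\asymp n$ to the Fisher information $I$. If $I\ge n^{1/2+\omega}$ for some $\omega>0$, the asymptotic variances are

$$\frac{I+K}{I^2}\quad\text{for the MLE},\qquad \frac{I+2K}{(I+K)^2}\quad\text{for its bootstrap version}.$$

The bootstrap interval therefore undercovers when $I=O(n)$, and the transformations of XMDB do not change its limiting coverage.

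Our third result separates what the MLE loses from what every method must lose. In these designs $I\sim I_1+I_2$. Here $I_1$ comes from idiosyncratic covariate variation, and $I_2$ from the gap between the factors of the covariate and those of the outcome. For $I_2=O(n)$, the local minimax variance is at least $1/I_*$, where

$$I_*=I_1+\frac{I_2^2}{I_2+K}.$$

No estimator is uniformly consistent if $I_*$ stays bounded. If $I_*\ge n^\omega$ and the covariate's low-rank component is given, we construct an estimator that attains the bound and yields valid intervals. Its advantage over the MLE can be unbounded.

**Related literature**

The parametric bootstrap for one-way effects is studied by Higgins and Jochmans (2024). XMDB extend it to interactive effects, building on the expansions of Fernández-Val and Weidner (2016) and Chen et al. (2021). Gong and Kim (2026) treat linear models with serially dependent errors, again with a fixed non-collinearity constant. Moon and Weidner (2017) allow low-rank regressors that stay separated from the factors. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study weak factors, whereas ours are strong. Hounyo (2026) studies weak identification after factor projection in linear panel IV models, under conditions that make factor estimation negligible. In our setting that estimation error is the leading effect.

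The closest ideas come from the literature on many weak instruments. Our variance formula parallels Bekker (1994), Chao and Swanson (2005) and Newey and Windmeijer (2009). Wang and Kaffo (2016) show that standard bootstraps fail there because they overstate identification strength. Efficiency and impossibility results appear in Chioda and Jansson (2009) and Mikusheva and Sun (2022). Gaussian random effects and shrinkage of many first-stage coefficients are used by Chamberlain and Imbens (2004). We borrow these ideas. What is new, to our knowledge, is that this structure arises in a likelihood model with exogenous covariates and no instruments, together with the sharp bootstrap threshold and efficiency bound for that model.

## 2 Methodology

### 2.1 Model setup

The outcomes $Y_{it}$, $i\le N$, $t\le T$, are independent with densities $f(\cdot\mid z_{it})$, where

$$z=\beta_0\cdot X+\Gamma_0,\qquad \beta\cdot X=\sum_{k=1}^{d_x}\beta_kX_k,\qquad \Gamma_0=\alpha\gamma'.$$

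The $N\times T$ matrices $X_k$ are nonrandom. The matrices $\alpha$ and $\gamma$ have rows $\alpha_i',\gamma_t'\in\mathbb R^r$, and $r$ is known. We put $n=\min(N,T)$ and $\ell(y,z)=\log f(y\mid z)$. Designs and parameters may vary with $n$, but $r$ and $d_x$ are fixed.

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$ for the Frobenius, operator and entrywise maximum norms. The entrywise product is $\circ$, the $j$th singular value is $\sigma_j$, and $M_A$ projects off the columns of $A$. The letters $c,C$ denote positive constants.

### 2.2 Interactive fixed-effect estimator

The MLE $\hat\theta=(\hat\beta,\hat\Gamma)$ maximizes

$$\mathcal L(\beta,\Gamma)=\sum_{i,t}\ell\big(Y_{it},(\beta\cdot X+\Gamma)_{it}\big)$$

over $\mathcal B\times\mathcal M$, where $\mathcal M$ is a set of matrices of rank at most $r$. With derivatives taken in $z$ at $z_{it}$, define

$$\varepsilon_{it}=\ell',\qquad w_{it}=-\mathbb E\ell'',\qquad \mu_{it}=\mathbb E(\ell'\ell''+\tfrac12\ell'''),$$

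$$F_i=\sum_tw_{it}\gamma_t\gamma_t',\qquad H_t=\sum_iw_{it}\alpha_i\alpha_i',\qquad m_{it}=\mu_{it}\big(\gamma_t'F_i^{-1}\gamma_t+\alpha_i'H_t^{-1}\alpha_i\big).$$

Let $\langle V,W\rangle=\sum V_{it}W_{it}$ and $\langle V,W\rangle_w=\langle w\circ V,W\rangle$. Let $P$ be the $w$-orthogonal projection onto the tangent space $\mathcal T=\{a\gamma'+\alpha b'\}$, with complement $P^\perp$. The information matrix and the bias of the score are

$$I_{kl}=\langle\tilde X_k,\tilde X_l\rangle_w,\qquad B_k=\langle\tilde X_k,m\rangle,\qquad\text{where }\tilde X_k=P^\perp X_k.$$

The non-collinearity constant is

$$c_n=\frac1{NT}\min_{\|v\|=1}\ \min_{\tilde\gamma\in\mathbb R^{T\times r}}\|M_\alpha(v\cdot X)M_{\tilde\gamma}\|^2 .$$

Assumption 4 of XMDB keeps it bounded away from zero.

### 2.3 Bootstrap inference

The parametric bootstrap draws outcomes from the model at $\hat\theta$, with $X$ fixed, and recomputes the MLE $\hat\beta^*$. For a scalar slope, let $Q^*$ be the conditional quantile function of $\hat\beta^*$. For a strictly increasing function $\varphi$, the interval of XMDB at level $1-p$ is

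$$\Big[\varphi^{-1}\big(2\varphi(\hat\beta)-\varphi(Q^*(1-p/2))\big),\ \varphi^{-1}\big(2\varphi(\hat\beta)-\varphi(Q^*(p/2))\big)\Big].\tag{1}$$

We allow $\varphi$ to be selected, using the data, from a fixed family whose derivatives near $\beta_0$ are equicontinuous and bounded away from zero. This covers the identity and the Yeo–Johnson family with bounded exponent. If $\mathcal B\subset(0,\infty)$, it also covers the logarithm and the Box–Cox family with bounded exponent.

## 3 Asymptotic theory

**Assumption 1 (Likelihood).** The function $\ell(y,\cdot)$ is finite and infinitely differentiable on $\mathbb R$. On compact sets of $z$, uniformly in $y$, each derivative of order at least two is bounded and $-\ell''$ is bounded below by a positive constant.

This covers logit, probit, Poisson and known-variance Gaussian models. It asks for more smoothness than XMDB do.

**Assumption 2 (Strong factors).** The ratios $N/T$ and $T/N$ and the entries of $X_k,\alpha,\gamma$ are bounded. Moreover, $\sigma_r(\alpha),\sigma_r(\gamma)\ge c\sqrt n$.

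**Assumption 3 (Parameter space).** The set $\mathcal B$ is fixed, compact and convex, and contains the ball of radius $c$ around $\beta_0$. The set $\mathcal M$ is compact with uniformly bounded entries. It contains every $\Gamma$ of rank at most $r$ with $\|\Gamma-\Gamma_0\|_{\max}\le c$.

**Theorem 3.1 (Bootstrap consistency).** *Suppose Assumptions 1–3 hold and $nc_n\to\infty$. Then $I^{1/2}(\hat\beta-\beta_0)-I^{-1/2}B\Rightarrow\mathcal N(0,\mathrm{Id})$, and*

$$\sup_{x\in\mathbb R^{d_x}}\big|\mathbb P_{\hat\theta}(\hat\beta^*-\hat\beta\le x)-\mathbb P_{\theta_0}(\hat\beta-\beta_0\le x)\big|\to_p0 .$$

The remaining results concern the following designs.

**Assumption 4 (Nearly collinear covariate).** There is one covariate, $X=Ag'+\tau\nu$, where $A\in\mathbb R^{N\times r}$ and $g\in\mathbb R^{T\times r}$ have bounded entries. The factors are normalized so that $\eta=\gamma-g$ satisfies $\gamma'\eta=0$. In addition:

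1. $\|\nu\|^2=NT$, $\|\nu\|_{\max}\le n^{o(1)}$ and $\|\nu\|_{\rm op}\le n^{1/2+o(1)}$.
2. $0\le\tau\le n^{-1/2+o(1)}$ and $\|\eta\|_{\max}\le n^{-1/2+o(1)}$.
3. $\sigma_{2r}([\alpha,A])\ge c\sqrt n$.
4. For each $\beta\in\mathcal B$, the set $\mathcal M$ contains every matrix of rank at most $r$ within entrywise distance $c$ of $(\alpha-(\beta-\beta_0)A)\gamma'$.

Part 1 says that $\nu$ resembles noise. It holds with high probability for independent random signs. Parts 2 and 3 say that the covariate has almost the same factors as the outcome, but different loadings. Part 4 keeps the bound on the effects from identifying the slope.

Regress $A$ on $\alpha$ in each period, and put

$$\Pi_t=H_t^{-1}\sum_iw_{it}\alpha_iA_i',\qquad \tilde A_{it}=A_i-\Pi_t'\alpha_i,\qquad G_t=\sum_iw_{it}\tilde A_{it}\tilde A_{it}'.$$

Define

$$K=\sum_t\operatorname{tr}(H_t^{-1}G_t),\qquad I_1=\|\tau\nu\|_w^2,\qquad I_2=\|P^\perp(Ag')\|_w^2,$$

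and split $B$ into $B_1=\langle P^\perp(\tau\nu),m\rangle$ and $B_2=\langle P^\perp(Ag'),m\rangle$. Lemma B.5 shows that $K\asymp n$, $I_2\asymp n\|\eta\|^2$ and $I=(1+o(1))(I_1+I_2)$. A hat on these quantities denotes evaluation at a fitted parameter.

To interpret $K$, note that $\hat\gamma_t$ has an error with variance about $H_t^{-1}$. This error moves the fitted factors away from $g$, so the covariate appears less collinear than it is. The apparent gain in information is $K$. In the bootstrap world the fitted factors are the true ones, and the gain becomes real.

**Theorem 3.2 (Limiting coverage).** *Suppose Assumptions 1–4 hold and $I\ge n^{1/2+\omega}$ for some $\omega>0$. Put*

$$\lambda=\frac I{I+K},\qquad \bar B=\frac{(1-\lambda)B}{\sqrt{I+K}},\qquad q=\Phi^{-1}(1-p/2).$$

*(i) The MLE satisfies*
$$\frac{I(\hat\beta-\beta_0)-B}{\sqrt{I+K}}\Rightarrow\mathcal N(0,1).$$

*(ii) At the MLE, $\hat I/(I+K)\to_p1$ and $\hat K/K\to_p1$. Conditionally on the data, in probability,*
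$$\frac{(I+K)(\hat\beta^*-\hat\beta)-B}{\sqrt{I+2K}}\Rightarrow\mathcal N(0,1).$$

*(iii) The interval (1) has coverage*
$$\Phi\big(\bar B+q\lambda\sqrt{2-\lambda}\big)-\Phi\big(\bar B-q\lambda\sqrt{2-\lambda}\big)+o(1).\tag{2}$$
*For the analytically corrected interval $\hat\beta-\hat B/\hat I\pm q\hat I^{-1/2}$, the same formula holds with $\sqrt{2-\lambda}$ replaced by $1$.*

Expression (2) is largest at $\bar B=0$, and $1-\lambda^2(2-\lambda)=(1-\lambda)(1+\lambda-\lambda^2)$. Coverage is therefore asymptotically correct if and only if $\lambda\to1$. By part (ii), the statistic $1-\hat K/\hat I$ equals $\lambda+o_p(1)$ and can serve as a diagnostic.

**Corollary 1 (Sharpness).** *Suppose Assumptions 1–4 hold with $\eta=0$ and $n^{-3/2+\omega}\le\tau^2=O(1/n)$ for some $\omega>0$. Then $c_n\sim\tau^2$, and the coverage of (1) has limit superior below $1-p$. The coverage tends to zero if $n\tau^2\to0$.*

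Such designs exist for every $r$ and every likelihood in Assumption 1. Take $g=\gamma$, any bounded $A$ satisfying part 3, a sign matrix $\nu$ satisfying part 1, and a large enough entrywise bound for $\mathcal M$.

We next turn to arbitrary estimators. Fix a design and a parameter $(\beta_0,\alpha g')$ satisfying Assumptions 1–4 with $\eta=0$, and compute $I_1$ and $K$ there. Let $J\ge0$ be a target value for $I_2$. Let $\Theta_n(d,e)$ consist of the parameters $\theta=(\beta_0+\delta,(\alpha-\delta A)\gamma')$ with

$$|\delta|\le d,\qquad \max_t\|\gamma_t-g_t\|\le2n^{-1/2}\log n,\qquad |I_2(\theta)-J|\le eJ .$$

**Theorem 3.3 (Lower bound).** *In this setting, let $J=O(n)$, $e>0$ and $I_*=I_1+J^2/(J+K)$.*

*(i) Suppose $I_*\to\infty$. Let $\psi\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. Then every sequence of estimators $\tilde\beta$ satisfies*

$$\lim_{h\to\infty}\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n(h/\sqrt{I_*},\,e)}\mathbb E_\theta\,\psi\big(\sqrt{I_*}(\tilde\beta-\beta)\big)\ \ge\ \int\psi\,d\Phi .$$

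*(ii) If $I_*=O(1)$, then for each $d>0$ no estimator is uniformly consistent on $\Theta_n(d,e)$.*

For example, take $\tau=0$ and $J=\sqrt n$. The factors are strong and the Fisher information diverges, but the slope cannot be estimated uniformly consistently.

Identifying $I$ with $I_1+I_2$, the three precisions are ordered as

$$\underbrace{I-\frac{IK}{I+K}}_{\text{MLE}}\ \le\ \underbrace{I-\frac{I_2K}{I_2+K}}_{I_*}\ \le\ \underbrace{I}_{\text{Fisher}} .$$

When $I_2=0$, the asymptotic variance of the MLE exceeds the bound by the factor $1+K/I$.

## 4 Implementation

To attain the bound, we shrink the low-rank part of the covariate in the score equation. We take the decomposition $X=Ag'+\tau\nu$ of the observed covariate as given. Any decomposition satisfying Assumption 4 can be used.

Let $\hat\Gamma(\beta)$ maximize $\mathcal L(\beta,\cdot)$ over $\mathcal M$. Let $L(\beta)$ be the maximum, and let $\hat e(\beta)$ be the matrix of derivatives $\ell'$ at the fitted indices.

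**Algorithm 1 (Shrinkage score estimator)**

1. Choose $\bar\beta$ to maximize $n^{-1/2}L(\beta)-n^{-2}\langle\nu,\hat e(\beta)\rangle^2$ over $\mathcal B$, to within one.
2. At $(\bar\beta,\hat\Gamma(\bar\beta))$, normalized as in Assumption 4, compute $\hat I_1,\hat I_2,\hat K,\hat B_1,\hat B_2$. Set $\hat\kappa=\max(0,1-\hat K/\hat I_2)$ and $\hat I_*=\hat I_1+\hat\kappa^2\hat I_2$.
3. Form $\Psi(\beta)=\langle\tau\nu+\hat\kappa Ag',\hat e(\beta)\rangle-\hat B_1-\hat\kappa\hat B_2$.
4. Let $\tilde\beta$ be the root of $\Psi$ nearest to $\bar\beta$, or $\bar\beta$ if there is none. A root means a point in the closures of both $\{\Psi\ge0\}$ and $\{\Psi\le0\}$.
5. Report $\tilde\beta\pm q\hat I_*^{-1/2}$.

**Theorem 4.1 (Attainment).** *Suppose Assumptions 1–4 hold and $I_*=I_1+I_2^2/(I_2+K)\ge n^\omega$ for some $\omega>0$. Then $\sqrt{I_*}(\tilde\beta-\beta_0)\Rightarrow\mathcal N(0,1)$ and $\hat I_*/I_*\to_p1$. The interval in Algorithm 1 has limiting coverage $1-p$.*

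The theorem holds along every sequence satisfying its assumptions. Thus, when $I_*\ge n^\omega$, the constant in Theorem 3.3(i) is attained as $e\downarrow0$. For $\eta=0$, Algorithm 1 gives efficient inference down to $c_n=n^{-2+\omega}$, whereas the bootstrap already fails at $c_n\asymp n^{-1}$.

## 5 An example

Consider a logit model with ordinary individual effects, fitted with one interactive factor, so that $\gamma_t=g_t=1$. Let $X_{it}=A_i+\tau\nu_{it}$ and $\beta_0=0$. Let $(\alpha_i,A_i)$ take the four values $(\pm1,\pm1)$ equally often.

The weights are constant, with $w\approx0.197$. We have $K=T$ and $I\sim w\tau^2NT$. Also $B=0$, because $m_{it}$ does not depend on $t$. Hence

$$\lambda=\frac{w\tau^2N}{1+w\tau^2N}+o(1).$$

Table 1 evaluates the limits in Theorems 3.2 and 4.1. The value $\lambda=1/2$ corresponds to a within-unit variance of about $5/N$ times the between-unit variance.

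**Table 1.** Limiting coverage of nominal 95% intervals.

| $\lambda$ | 0.90 | 0.75 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|---|
| Bootstrap, with or without transformation | 0.936 | 0.900 | 0.770 | 0.483 | 0.213 |
| Analytical correction | 0.922 | 0.858 | 0.673 | 0.376 | 0.155 |
| Algorithm 1 | 0.950 | 0.950 | 0.950 | 0.950 | 0.950 |

## 6 Conclusion

Under Assumptions 1–3, the fixed non-collinearity constant of XMDB can be replaced by the condition $nc_n\to\infty$, and this rate is sharp. Below it, the bootstrap can mistake error in the fitted factors for identifying variation. In the designs of Assumption 4, part of the resulting loss is unavoidable and the rest can be recovered by shrinkage. We have not treated average partial effects, or efficiency with several nearly collinear covariates.

## Appendix

Appendix A proves the theorems. It uses the expansions in Appendix B, which can be read first.

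We write $x\prec y$, or $x=O_\prec(y)$, if $\mathbb P(|x|>n^\epsilon y)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$. For matrices, $O_\prec$ refers to the Frobenius norm. Throughout, $\delta=\beta-\beta_0$ and $\zeta_{it}=\ell''(Y_{it},z_{it})+w_{it}$. A subscript $t$ on an $N\times T$ matrix denotes a column, and $\tilde A_t$ is the matrix with rows $\tilde A_{it}'$.

Likelihood ratios have mean one and $\ell''$ is locally bounded. Hence $\mathbb Ee^{h\varepsilon_{it}}\le e^{Ch^2}$ for bounded $h$. It follows that $\varepsilon_{it}$ has mean zero, variance $w_{it}$ and bounded moments of every order. It also follows that $w$ and $\mu$ are smooth functions of the index.

Each limit theorem is proved along arbitrary sequences satisfying its assumptions. It therefore applies in the bootstrap world whenever $\hat\theta$ lies, with probability tending to one, in deterministic sets on which those assumptions hold uniformly.

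## A Proofs of the main results

### A.1 Proof of Theorem 3.1

Let $\check\Gamma=\check\alpha\check\gamma'$ maximize $\mathcal L(\beta_0,\cdot)$. Let $\check e$ be its score matrix, and put $S_k=\langle X_k,\check e\rangle$. Apply Lemma B.3 and Proposition B.4 with $R=0$. They give $\check\alpha=\alpha+a$ and $\check\gamma=\gamma+b$, with $\|a\|+\|b\|=O_p(1)$ and $\|\check e\|_{\rm op}=O_p(\sqrt n)$. For deterministic $V$ with bounded entries, they also give

$$\langle V,\check e\rangle=\langle P^\perp V,\varepsilon+m\rangle+O_p(\sqrt n)+O_\prec(n^{-1/2}\|P^\perp V\|).\tag{A.1}$$

Since $v'Iv\gtrsim n^2c_n\|v\|^2$, we have $\|I^{-1/2}\|=o(n^{-1/2})$. The matrices $W_j=\sum_k(I^{-1/2})_{jk}\tilde X_k$ are $w$-orthonormal, and their entries are uniformly $o(1)$ by Lemma B.1(a). Thus (A.1) and Lindeberg's theorem yield

$$I^{-1/2}(S-B)=(\langle W_j,\varepsilon\rangle)_j+o_p(1)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad I^{-1/2}B=O(1).\tag{A.2}$$

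*Step 1: consistency.* At the MLE, put $D_0=\delta\cdot X+\hat\Gamma-\Gamma_0$. Concavity gives $c\|D_0\|^2\le\langle\varepsilon,D_0\rangle$. The definition of $c_n$ gives $\|D_0\|\ge\|\delta\|\sqrt{NTc_n}$.

Choose $v$ nearest to $\delta/\|\delta\|$ in an $n^{-3}$-net of the unit sphere of polynomial size. Let $X_v$ be $v\cdot X$ minus its best rank-$2r$ approximation. Then $\|\delta\|\|X_v\|\le2\|D_0\|$. Moreover, $D_0-\|\delta\|X_v$ is within $Cn^{-2}\|\delta\|$ of a matrix of rank at most $4r$.

Simultaneously over the net, $\langle\varepsilon,X_v\rangle\prec\|X_v\|$. Since $\|\varepsilon\|_{\rm op}=O_p(\sqrt n)$, we obtain $\langle\varepsilon,D_0\rangle\le O_p(\sqrt n)\|D_0\|$. Hence $\|D_0\|=O_p(\sqrt n)$, $\delta=o_p(1)$ and $\|\hat\Gamma-\Gamma_0\|=o_p(n)$.

*Step 2: rate.* Consider any feasible $(\beta,\Gamma)$ with $\|\Gamma-\check\Gamma\|=o_p(n)$, and put $D=\delta\cdot X+\Gamma-\check\Gamma$. Project $D$ off $\check\alpha$ and off the row space of $\Gamma$. Because $\|M_{\check\alpha}-M_\alpha\|_{\rm op}=O_p(n^{-1/2})$,

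$$\|D\|\ge\|\delta\|\big(\sqrt{NTc_n}-O_p(\sqrt n)\big),\qquad\text{so}\qquad\sqrt n\|\delta\|=o_p(\|D\|).\tag{A.3}$$

For weights $\bar w_{it}\in[c,C]$, Taylor's formula gives

$$\mathcal L(\beta,\Gamma)-\mathcal L(\beta_0,\check\Gamma)=\delta'S+\langle\check e,\Gamma\rangle-\tfrac12\|D\|_{\bar w}^2.\tag{A.4}$$

The rank constraint implies $\Gamma=\Gamma\check\gamma(\check\alpha'\Gamma\check\gamma)^{-1}\check\alpha'\Gamma$, where the inverse is $O_p(n^{-2})$. Using $\check e\check\gamma=0$ and $\check e'\check\alpha=0$, we find

$$\langle\check e,\Gamma\rangle=\operatorname{tr}\big[(\check\alpha'\Gamma\check\gamma)^{-1}\check\alpha'(D-\delta\cdot X)\check e'(D-\delta\cdot X)\check\gamma\big].$$

Each entry of $\alpha'X_k\check e'X_l\gamma$ equals $n^2\langle V,\check e\rangle$ for a bounded deterministic $V$. It is therefore $O_p(n^3)$ by (A.1). Replacing $\alpha,\gamma$ by $\check\alpha,\check\gamma$ costs $O_p(n^3)$ as well. Consequently,

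$$\langle\check e,\Gamma\rangle=O_p\big(n^{-1/2}\|D\|^2+\sqrt n\|\delta\|\|D\|+n\|\delta\|^2\big)=o_p(\|D\|^2).$$

By Lemma B.1(b) and (A.3), $\Gamma=(\check\alpha+u)(\check\gamma+v)'$ with $\|u\|+\|v\|=o_p(\|D\|)$. Thus

$$D=\delta\cdot\tilde X+D_{\mathcal T}+(ub'+av'+uv'),\qquad D_{\mathcal T}=P(\delta\cdot X)+u\gamma'+\alpha v'\in\mathcal T.\tag{A.5}$$

In particular, $\|\delta\cdot\tilde X\|\lesssim\|D\|+o_p(\|D\|^2)$. At the MLE, (A.4) is nonnegative, and $|\delta'S|\le O_p(1)\|\delta\cdot\tilde X\|$ by (A.2). Hence $\|D\|=O_p(1)$ there.

*Step 3: distribution.* Suppose $\|D\|=O_p(1)$. Then the bracket in (A.5) and $\|D\|_{\max}$ are $o_p(1)$, so $\bar w=w-\zeta+o_p(1)$ uniformly over entries.

Write $\delta\cdot\tilde X=\sum_jh_jW_j$ with $h=O_p(1)$. Write $D_{\mathcal T}=u_1\gamma'+\alpha v_1'$ with $\|u_1\|+\|v_1\|=O_p(n^{-1/2})$. Three sets of bounds control the contribution of $\zeta$:

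- $\langle\zeta,W_j\circ W_k\rangle=o_p(1)$.
- $(\zeta\circ W_j)\gamma$ and $(\zeta\circ W_j)'\alpha$ are $O_\prec(1)$.
- $\|\zeta\|_{\rm op}$, $\sum_t\zeta_{it}\gamma_t\gamma_t'$ and $\sum_i\zeta_{it}\alpha_i\alpha_i'$ are $O_\prec(\sqrt n)$.

Expanding the square gives $\langle\zeta,D\circ D\rangle=o_p(1)$. Therefore (A.4) equals

$$\delta'S-\tfrac12\delta'I\delta-\tfrac12\|D_{\mathcal T}\|_w^2+o_p(1).$$

Now take $\delta=I^{-1}S$. By Lemma B.1(a), we can choose $u,v$ with rows $O(\|\delta\|)$ so that $D_{\mathcal T}=0$. This candidate is feasible with probability tending to one and has $\|D\|=O_p(1)$. Comparing it with the MLE gives $I^{1/2}(\hat\beta-\beta_0)=I^{-1/2}S+o_p(1)$. The first claim follows from (A.2).

*Step 4: bootstrap.* The fitted loadings and factors are within $o_p(1)$ of $\alpha,\gamma$ in every row, and within $O_p(1)$ in norm. As in (A.3), the fitted parameter has $n\hat c_n\to_p\infty$. Thus the first claim applies in the bootstrap world.

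By Lemma B.1(a), $P(v\cdot X)$ is within $O_p(\sqrt n\|v\|)$ of the fitted tangent space. Lemma B.1(c) then gives, uniformly in $v$,

$$\|\hat P^\perp(v\cdot X)-v\cdot\tilde X\|=o_p(\|v\cdot\tilde X\|),\qquad \|\hat m-m\|=o_p(1).$$

Hence $I^{-1/2}\hat II^{-1/2}\to_p\mathrm{Id}$ and $I^{-1/2}(\hat B-B)\to_p0$. Weak convergence to the standard normal law is uniform over convex sets, which proves the second claim. ∎

### A.2 Proof of Theorem 3.2 and Corollary 1

By (B.9), $\hat\delta^2I\prec\sqrt n$, so $\hat\delta\prec n^{-\omega/2}$. The MLE of the slope is therefore interior, and $\langle X,\hat e(\hat\beta)\rangle=0$. Equations (B.10) and (B.11) give

$$0=Z_1+Z_2+B-\hat\delta(I_1+I_2)+O_\prec(1+\hat\delta^2I+|\hat\delta|\sqrt n).$$

The last two error terms are $o_p(|\hat\delta|I)$, and $|B|\lesssim\sqrt I$. Lemma B.5(d) now proves (i).

By Lemma B.3, the fitted loadings and factors differ from $\alpha-\hat\delta A$ and $\gamma$ by $O_\prec(n^{-1/2})$ in every row. Thus $\hat\theta$ satisfies Assumptions 2–4. Lemma B.5(a) and (c) give

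$$\hat I=(1+o_p(1))(I+K),\qquad\hat K=(1+o_p(1))K,\qquad\hat B=B+o_p(\sqrt n).$$

Since $\hat I\gtrsim n$, part (i) applies in the bootstrap world and proves (ii).

The relevant quantiles of $\hat\beta^*-\hat\beta$ are consequently

$$\frac{B\pm q\sqrt{I+2K}}{I+K}+o_p\big((I+K)^{-1/2}\big).$$

Equicontinuity gives $\varphi^{-1}(2\varphi(\hat\beta)-\varphi(\hat\beta+x))=\hat\beta-x(1+o_p(1))$ for $x=o_p(1)$. So (1) covers $\beta_0$ exactly when the statistic in (i) lies between endpoints $-\bar B\pm q\lambda\sqrt{2-\lambda}+o_p(1)$. For the analytical interval the endpoints are $-\bar B\pm q\lambda+o_p(1)$. This proves (iii).

For the corollary, the choice $\tilde\gamma=g$ gives $c_n\le\tau^2$. Conversely, $M_\alpha XM_{\tilde\gamma}$ differs from $\tau\nu$ by a matrix of rank at most $3r$. Hence $NTc_n\ge\tau^2(NT-3r\|\nu\|_{\rm op}^2)$, and $c_n\sim\tau^2$. Finally, $I/K\asymp n\tau^2$, and (2) applies. ∎

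### A.3 Proof of Theorem 3.3

Compute $w,H_t,\Pi_t,\tilde A_t,G_t$ and $P$ at the central parameter, and call its index $z^\circ$. Put $\rho=J/K=O(1)$ and $\kappa=\rho/(1+\rho)$. Then

$$I_*=I_1+\kappa^2(1+\rho)K\asymp I_1+n\kappa^2.$$

In part (i) take $\delta=h/\sqrt{I_*}$. In part (ii) let $\delta$ be a small positive constant.

*Step 1: prior.* Draw independent $v_t\sim\mathcal N(0,\rho H_t^{-1})$. Let $\eta_t$ be the projection of $v_t$ onto the ball of radius $n^{-1/2}\log n$. If $J=0$, all terms involving $\eta_t$ below vanish. Pair the slope $\beta_0+\delta$ with loadings $\alpha-\delta A$ and factors

$$\gamma_t=g_t+\eta_t(\delta),\qquad\eta_t(\delta)=(\mathrm{Id}-\delta\Pi_t)^{-1}\eta_t .$$

The index in period $t$ is exactly

$$z_t^\circ+\alpha\eta_t+D_t,\qquad D_t=\delta\big(\tau\nu_t-\tilde A_t\eta_t(\delta)\big).$$

Let $\mathbb P_\delta$ be the resulting marginal law of $Y$. Its columns are independent.

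Put $U_{it}=\tilde A_{it}'\eta_t$. Then $P^\perp(A\eta')=P^\perp U$, and $\|U\|_w^2=\sum_t\eta_t'G_t\eta_t=J(1+o_p(1))$. Lemma B.1(a) gives $\mathbb E\|PU\|^2=O(\rho)$. By Lemma B.1(c), $I_2(\theta)=J(1+O(|\delta|)+o_p(1))$. So the prior gives probability tending to one to the parameter sets in the theorem.

*Step 2: likelihood ratio.* Work under the joint law of $(v,Y)$ at $\delta=0$. Let $\varepsilon_t$ be the score at $z_t^\circ+\alpha\eta_t$. Let $\varepsilon_t^\circ$ be the score at $z_t^\circ$, which is a function of $Y_t$ alone.

Given $\eta_t$, the likelihood ratio of cell $(i,t)$ is $1+D_{it}\varepsilon_{it}$ plus a centered term of $L^2$ norm $O(D_{it}^2)$. By independence, the ratio for the column is $1+D_t'\varepsilon_t$ plus a term with second moment at most $C\|D_t\|^4e^{C\|D_t\|^2}$.

In both parts, $\delta^2\|\tau\nu_t\|^2\prec1/n$. Also $n\|\eta_t\|^2$ is at most $C\rho$ times a $\chi^2_r$ variable. For small $\delta$, the marginal likelihood ratio of column $t$ is therefore

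$$\mathcal R_t=1+\mathbb E[D_t'\varepsilon_t\mid Y_t]+O_{L^2}\big(\delta^2(\|\tau\nu_t\|^2+\rho)\big).\tag{A.6}$$

*Step 3: posterior mean.* In this step, errors are measured in any fixed $L^k$ norm. For deterministic $x\in\mathbb R^N$, Taylor's formula and conditional independence give

$$x'(\varepsilon_t-\varepsilon_t^\circ)=-\sum_ix_iw_{it}\alpha_i'\eta_t+O\big(\sqrt{\rho/n}\,\|x\|\big).$$

In particular,

$$\alpha'\varepsilon_t=\alpha'\varepsilon_t^\circ-H_t\eta_t+O(1),\qquad\tilde A_t'\varepsilon_t=\tilde A_t'\varepsilon_t^\circ+O(\sqrt\rho).$$

Using $\|w\circ\nu\|_{\rm op}\prec\sqrt n$ from Lemma B.5(a), we also get $\sum_t\mathbb E[\tau\nu_t'(\varepsilon_t-\varepsilon_t^\circ)]^2\prec I_1/n$.

The gradient of the posterior density of $v_t$ integrates to zero. Thus

$$\mathbb E\big[(\partial\eta_t/\partial v_t)'\alpha'\varepsilon_t-\rho^{-1}H_tv_t\mid Y_t\big]=0.$$

Truncation has probability at most $C\exp(-c\log^2n/\rho)$, so it contributes $o(1)$ to this identity. It follows that

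$$\mathbb E[\eta_t\mid Y_t]=\kappa H_t^{-1}\alpha'\varepsilon_t^\circ+O(\kappa/n).$$

Combining these estimates,

$$\mathbb E[\eta_t(\delta)'\tilde A_t'\varepsilon_t\mid Y_t]=\kappa(\eta_t+H_t^{-1}\alpha'\varepsilon_t)'\tilde A_t'\varepsilon_t+O\big(\kappa(|\delta|+n^{-1/2})\big).$$

Since $\mathbb E\mathcal R_t=1$, equation (A.6) becomes $\mathcal R_t-1=\delta(s_t-\mathbb Es_t)+r_t$, where $\mathbb Er_t=0$ and

$$s_t=\tau\nu_t'\varepsilon_t-\kappa\eta_t'\tilde A_t'\varepsilon_t-\kappa(H_t^{-1}\alpha'\varepsilon_t)'\tilde A_t'\varepsilon_t,\qquad\sum_t\mathbb Er_t^2\lesssim\delta^2I_*(\delta^2+o(1)).\tag{A.7}$$

*Step 4: conclusion.* Summed over $t$, the three terms of $s_t$ have variances asymptotic to $I_1$, $\kappa^2\rho K$ and $\kappa^2K$. Because $\mathbb E\eta_t=0$, the covariance of the first two is $O(\kappa n^{-1/2}\|\tau\nu_t\|)$. Covariances with the third involve only third moments of single cells, and are $O(\kappa n^{-1/2}(\|\tau\nu_t\|+\kappa))$. Hence $\sum_t\operatorname{Var}s_t=(1+o(1))I_*$. Each $s_t$ has $L^4$ norm $O_\prec(\sqrt{I_*/n})$.

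In part (i), $\delta\to0$. Lyapunov's theorem and (A.7) give

$$\log\frac{d\mathbb P_\delta}{d\mathbb P_0}=h\Delta_n-\frac{h^2}2+o_p(1),\qquad\Delta_n=I_*^{-1/2}\sum_t(s_t-\mathbb Es_t)\Rightarrow\mathcal N(0,1).$$

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under this expansion, it states that for any estimators of $h$, the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least $\int\psi\,d\Phi$. Since $\psi$ is bounded, Step 1 transfers this bound to $\Theta_n$.

In part (ii), (A.7) shows that $\mathbb E(d\mathbb P_\delta/d\mathbb P_0)^2=\prod_t(1+\operatorname{Var}\mathcal R_t)$ is bounded. Thus $\mathbb P_\delta$ is contiguous to $\mathbb P_0$. A uniformly consistent estimator would separate these laws, which is impossible. ∎

### A.4 Proof of Theorem 4.1

We may take $\omega\le1$. By (B.9) and (B.10), the criterion in step 1 at $\beta$, minus its value at $\beta_0$, is at most

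$$-c\delta^2(I_1+I_2/\sqrt n)+O_\prec(1).$$

Since $I_*\lesssim I_1+I_2^2/n$, we have $I_1+I_2/\sqrt n\gtrsim n^{\omega/2}$. Hence $\bar\beta-\beta_0\prec n^{-\omega/4}$.

Put $\kappa=I_2/(I_2+K)$. Then

$$I_*=I_1+\kappa I_2=I_1+\kappa^2(I_2+K),\qquad\kappa\lesssim\sqrt{I_*/n},\qquad I_2\prec\sqrt{nI_*}.$$

Lemma B.5(c) gives $\hat I_2=(I_2+K)(1+O_\prec(n^{-\omega/4}))$ and

$$\hat\kappa-\kappa\prec n^{-1/2}+n^{-\omega/4}(\kappa+I_1/n)\prec n^{-\omega/4}\sqrt{I_*/n}.$$

This proves $\hat I_*/I_*\to_p1$. Insert these bounds, and those for $\hat B_1,\hat B_2$, into (B.10) and (B.11). Uniformly for $|\delta|\le n^{-\omega/5}$,

$$\Psi(\beta)=Z_1+\kappa Z_2-\delta I_*+O_\prec\big(n^{-\omega/5}(\sqrt{I_*}+|\delta|I_*)\big).$$

With probability tending to one, $\Psi$ has opposite signs at $\delta=\pm n^{-\omega/4}$. So the root nearest to $\bar\beta$ lies inside the range of this expansion. At that root,

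$$I_*(\tilde\beta-\beta_0)=Z_1+\kappa Z_2+o_p(\sqrt{I_*}).$$

Lemma B.5(d) completes the proof. ∎

## B Uniform expansions

### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $\alpha,\gamma$ satisfy Assumption 2, and let $w_{it}\in[c,C]$.*

*(a) Every $V\in\mathcal T$ equals $a\gamma'+\alpha b'$ with $\|a\|+\|b\|\lesssim n^{-1/2}\|V\|$. For arbitrary $V$,*
$$\|PV\|\lesssim n^{-1/2}\big(\|(w\circ V)\gamma\|+\|(w\circ V)'\alpha\|\big),$$
*and the coefficients $a,b$ of $PV$ have rows $O(\|V\|_{\max})$.*

*(b) Let $\Gamma=\alpha\gamma'+V$ have rank at most $r$, with $\|V\|/n$ sufficiently small. Then $\Gamma=(\alpha+a)(\gamma+b)'$, where $\|a\|+\|b\|\lesssim n^{-1/2}\|V\|$.*

*(c) Suppose the rows of $\alpha,\gamma$ and the entries of $w,\mu$ change by at most $d$, with the assumptions preserved. Then $P$ changes by $O(d)$ as an operator, $m$ by $O(d)$ in norm, and $K$ by $O(nd)$. Also $\|m\|=O(1)$.*

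*Proof.* (a) Choose the representation with $\gamma'b=0$. Its two terms are orthogonal, which gives the first bound. The second follows from $\|PV\|_w^2=\langle V,PV\rangle_w$. The row bounds follow from the normal equations $F_ia_i=\sum_tw_{it}\gamma_t(V_{it}-\alpha_i'b_t)$ and their counterparts for $b_t$.

(b) Take $a=V\gamma(\gamma'\gamma)^{-1}$. Then $\alpha+a$ spans the columns of $\Gamma$, and $b=(V-a\gamma')'\alpha((\alpha+a)'\alpha)^{-1}$.

(c) By (a), a unit element of either tangent space is within $O(d)$ of the other. Entrywise multiplication by $\sqrt w$ reduces the claim for $P$ to ordinary orthogonal projections. The other claims follow from the definitions. ∎

Call $\xi$ a *noise* if each $\xi_{it}$ is a centered function of $Y_{it}$ with uniformly bounded moments of every order. Index cells by $p$. For noises $\xi^1,\dots,\xi^d$ and deterministic coefficients $x$,

$$\sum_{p_1,\dots,p_d\text{ distinct}}x_{p_1\dots p_d}\,\xi^1_{p_1}\cdots\xi^d_{p_d}\prec\|x\|,\qquad\|\xi\|_{\rm op}\prec\sqrt n.\tag{B.1}$$

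For the first bound, split the cells at random into $d$ groups and apply the Marcinkiewicz–Zygmund inequality $d$ times. The second follows from truncation and the matrix Bernstein inequality. We also use $\mathbb E\|\xi\|_{\rm op}=O(\sqrt n)$, which holds for independent centered entries with bounded fourth moments (Latała, 2005).

A *row average* is a matrix with entries $c_{it}n^{-1}\sum_s\xi_{is}$, with bounded deterministic $c_{it}$, or a sum of boundedly many such matrices. Column averages are defined symmetrically. An *average* is a sum of the two kinds.

**Lemma B.2.** *Let $V$ be deterministic, $\xi$ a noise, and $L_1,L_2,L_3$ averages.*

*(a) We have $\|L_1\|_{\max}\prec n^{-1/2}$, $\|L_1\circ\xi\|_{\rm op}\prec1$ and $\langle V,L_1\rangle\prec\|V\|$. Row sums of column averages, and column sums of row averages, are $O_\prec(1)$.*

*(b) The variables $\langle V,\xi\circ L_1\rangle$ and $\langle V,L_1\circ L_2\rangle$ have means $O(\|V\|)$ and deviate from them by $O_\prec(n^{-1/2}\|V\|)$. If $L_1$ is a row average and $L_2$ a column average, then $\langle V,L_1\circ L_2\rangle\prec\|V\|/n$.*

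*(c) Both $\langle V,\xi\circ L_1\circ L_2\rangle$ and $\langle V,L_1\circ L_2\circ L_3\rangle$ are $O_\prec(\|V\|/n)$.*

*Proof.* It suffices to treat single row or column averages. Then $L_1\circ\xi$ is a noise multiplied by a diagonal matrix with entries $O_\prec(n^{-1/2})$. Part (a) follows from (B.1).

Write $L_p=\sum_qk_{pq}\xi_q$. Here $|k_{pq}|\lesssim1/n$, and $k_{pq}=0$ unless $q$ is in the row, respectively column, of $p$. The Gram matrix $kk'$ has the same two properties. For a noise factor the Gram matrix is the identity.

Expand a product of $d$ factors against $V$. Its coefficient array has squared norm equal to the sum over $p,p'$ of $V_pV_{p'}$ times the product of the $d$ Gram entries. This is $O(n^{1-d}\|V\|^2)$. For a row average times a column average it is $O(n^{-2}\|V\|^2)$.

Where indices coincide, center the product of the noises concerned. The centered terms are covered by (B.1), because their coefficients form subarrays. For $d=2$ only the mean remains. It is $O(n^{-1}\sum|V_p|)$ in general, and $O(n^{-2}\sum|V_p|)$ in the row-column case.

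For $d=3$ there remain a constant of order $n^{-2}\sum|V_p|$ and three linear terms. Up to a diagonal subarray, each linear term pairs one factor with $V$ times the mean of the product of the other two. That mean is $O(1/n)$ entrywise, so each linear term is $O_\prec(\|V\|/n)$. ∎

### B.2 The fit at a given slope

In this subsection the true index $z$ is any bounded matrix, and $\varepsilon,w,\mu$ are evaluated there. The pair $\alpha,\gamma$ satisfies Assumption 2, and $\alpha\gamma'$ is interior to $\mathcal M$ as in Assumption 3. Let $R$ be deterministic with $\|R\|_{\max}\prec n^{-1/2}$, and put $s=1+\|R\|\prec\sqrt n$.

Let $\hat\Gamma$ be any maximizer over $\mathcal M$ of the likelihood with index $z+R+\Gamma-\alpha\gamma'$. Write $\Delta=R+\hat\Gamma-\alpha\gamma'$ and $\hat e_{it}=\ell'(Y_{it},z_{it}+\Delta_{it})$. Define

$$a_i^0=F_i^{-1}\sum_t\gamma_t\varepsilon_{it},\qquad b_t^0=H_t^{-1}\alpha'\varepsilon_t,\qquad\Delta^0=a^0\gamma'+\alpha b^{0\prime}.$$

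**Lemma B.3.** *Outside an event of probability smaller than every power of $1/n$, we can write $\hat\Gamma=\hat\alpha\hat\gamma'=(\alpha+a)(\gamma+b)'$ with $\hat e\hat\gamma=0$ and $\hat e'\hat\alpha=0$. Moreover,*

$$\|a\|_{\max}+\|b\|_{\max}\prec n^{-1/2},\qquad\|a-a^0\|+\|b-b^0\|\prec sn^{-1/2}.$$

*The maximized loglikelihood equals*

$$\sum_{i,t}\ell(Y_{it},z_{it})+\tfrac12r(N+T-r)-\tfrac12\|P^\perp R\|_w^2+O_\prec(\sqrt n).\tag{B.2}$$

*Proof.* Continue $\ell$ quadratically outside a compact interval containing the true and all feasible indices. Then $-\ell''\in[c,C]$ everywhere. First let $\hat\Gamma$ maximize this modified likelihood over all matrices of rank at most $r$.

Comparison with $\alpha\gamma'$ gives $\|\hat\Gamma-\alpha\gamma'\|\lesssim\|\varepsilon\|_{\rm op}+\|R\|\prec\sqrt n$. Lemma B.1(b) yields a factorization with $\|a\|+\|b\|\prec1$. For some $\bar w_{it}\in[c,C]$, the first-order condition for row $i$ reads

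$$\Big(\sum_t\bar w_{it}\hat\gamma_t\hat\gamma_t'\Big)a_i=\sum_t(\gamma_t+b_t)\varepsilon_{it}-\sum_t\bar w_{it}\hat\gamma_t(R_{it}+\alpha_i'b_t).$$

The right side is $O_\prec(\sqrt n)$ by (B.1) and Cauchy–Schwarz. So $a_i\prec n^{-1/2}$, and likewise $b_t\prec n^{-1/2}$. Thus $\hat\Gamma\in\mathcal M$, and the original and modified problems have the same maximizers.

Taylor's formula now gives

$$\hat e=\varepsilon-w\circ(R+a\gamma'+\alpha b')+E,\tag{B.3}$$

$$E=-w\circ(ab')+\zeta\circ\Delta+\tfrac12\ell'''\circ\Delta\circ\Delta+O_\prec(n^{-1/2}).\tag{B.4}$$

By (B.1), the products of $\zeta$ with $R$, $a\gamma'$ and $\alpha b'$ have operator norm $O_\prec(1)$. The remaining terms in (B.4) have Frobenius norm $O_\prec(1)$. Hence $\|E\|_{\rm op}\prec1$ and $\|\hat e\|_{\rm op}\prec\sqrt n$.

Put $V=\varepsilon/w-R-a\gamma'-\alpha b'$, with entrywise division. Then $(w\circ V)\gamma=-\hat eb-E\gamma=O_\prec(\sqrt n)$, and similarly for $(w\circ V)'\alpha$. Lemma B.1(a) gives $\|PV\|\prec1$. The same bound holds for $P(\varepsilon/w-\Delta^0)$, by the row and column sums in Lemma B.2(a). Therefore

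$$\|(a-a^0)\gamma'+\alpha(b-b^0)'\|\prec s.$$

By Lemma B.1(a), $a=a^0+a^1+\alpha G$ and $b=b^0+b^1-\gamma G'$, where $\|a^1\|+\|b^1\|\prec sn^{-1/2}$ and $\|G\|\prec n^{-1/2}$. Replacing $(\hat\alpha,\hat\gamma)$ by $(\hat\alpha(\mathrm{Id}+G)^{-1},\hat\gamma(\mathrm{Id}+G)')$ gives the stated bounds. Equations (B.3) and (B.4), and the bounds on $E$ and $PV$, remain valid for the new factorization.

Finally, $\Delta=P(\varepsilon/w)+P^\perp R+(ab'-PV)$. The last term has bounded rank and norm $O_\prec(1)$. Also $\langle\zeta,\Delta\circ\Delta\rangle\prec\sqrt n$, by the operator bounds above and $\langle\zeta,R\circ R\rangle\prec1$. The cubic remainder of the likelihood and $\langle\varepsilon,P^\perp R\rangle$ are both $O_\prec(\sqrt n)$. So the gain over the true index is

$$\tfrac12\|P(\varepsilon/w)\|_w^2-\tfrac12\|P^\perp R\|_w^2+O_\prec(\sqrt n).$$

By (B.1), the first squared norm is $\dim\mathcal T+O_\prec(\sqrt n)$. This proves (B.2). ∎

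For a deterministic $N\times r$ matrix $A$ with bounded entries, define $\Pi_t,\tilde A_t,G_t$ as in Section 3. Put

$$\Xi(A)=\sum_tb_t^{0\prime}\tilde A_t'\varepsilon_t .$$

The summands are independent and have bounded moments. Since $\sum_iw_{it}\alpha_i\tilde A_{it}'=0$, they have mean zero and variance $\operatorname{tr}(H_t^{-1}G_t)+O(1/n)$.

**Proposition B.4.** *In the setting of Lemma B.3, the following hold.*

*(a) For deterministic $V$ with $PV=0$,*
$$\langle V,\hat e\rangle=\langle V,\varepsilon+m\rangle-\langle V,R\rangle_w+O_\prec(sn^{-1/2}\|V\|).$$

*(b) If $y_t=n^{-1}\sum_i\xi_{it}$ for an $\mathbb R^r$-valued noise $\xi$, then $n\sum_ty_t'(b_t-b_t^0)\prec s$.*

*(c) We have $\langle A\gamma',\hat e\rangle=-\Xi(A)+O_\prec(s^2)$. The same holds with rows and columns interchanged.*

*Proof.* (a) By (B.3), it suffices to show $\langle V,E-m\rangle\prec sn^{-1/2}\|V\|$. Lemma B.3 gives

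$$\|ab'-a^0b^{0\prime}\|+\|\Delta\circ\Delta-\Delta^0\circ\Delta^0\|\prec sn^{-1/2}.\tag{B.5}$$

Next,

$$\Delta-\Delta^0=R+(a-a^0)\gamma'+\alpha(b-b^0)'+ab'.\tag{B.6}$$

Pair (B.6) with $V\circ\zeta$. The first term contributes $O_\prec(n^{-1/2}\|V\|)$. The next two are controlled by $\|(V\circ\zeta)\gamma\|+\|(V\circ\zeta)'\alpha\|\prec\|V\|$. The last is controlled by (B.5) and Lemma B.2(c).

We may therefore replace $ab'$ by $a^0b^{0\prime}$ and $\Delta$ by $\Delta^0$ in (B.4). By Lemma B.2(b) and (c), the term $a^0b^{0\prime}$ and the centered part of $\ell'''$ are negligible, and the other terms can be replaced by their means. These means sum to

$$\mathbb E\zeta_{it}\Delta_{it}^0+\tfrac12\mathbb E\ell'''\,\mathbb E(\Delta_{it}^0)^2=m_{it}+O(n^{-2}).$$

(b) We first show that $\langle L,E\rangle\prec s$ for every average $L$. The replacements in (B.5) cost $O_\prec(s)$. So does (B.6), by Lemma B.2(b) for $R$ and by $\|L\circ\zeta\|_{\rm op}\prec1$ for the terms of bounded rank. The remaining cubic terms are $O_\prec(1)$ by Lemma B.2(c). The term with the centered part of $\ell'''$ is $O_\prec(1)$ by Lemma B.2(a), since $\Delta^0\circ\Delta^0$ has bounded rank and norm $O_\prec(1)$.

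If $L$ is a column average, Lemma B.2 also gives $\langle L,R\rangle_w\prec s$, $\langle L,a^0\gamma'\rangle_w\prec1$ and $\|(w\circ L)\gamma\|\prec\sqrt n$. Hence

$$\langle L,\hat e\rangle=\langle L,\varepsilon\rangle-\langle L,\alpha b'\rangle_w+O_\prec(s).\tag{B.7}$$

We also have

$$\langle ay',\hat e\rangle\prec s.\tag{B.8}$$

Indeed, replacing $a$ by $a^0$ and $\hat e$ by $\varepsilon-w\circ\Delta^0$ costs $O_\prec(s)$ by the operator bounds, and Lemma B.2(c) bounds what remains.

Now apply (B.7) and (B.8) to the identity $\langle\hat\alpha y',\hat e\rangle=0$. This gives $\sum_ty_t'H_t(b_t^0-b_t)\prec s$. Replace $y_t$ by $nH_t^{-1}y_t$ to obtain (b).

(c) The first-order conditions give

$$-\langle A\gamma',\hat e\rangle=\sum_tb_t'A'\hat e_t=\sum_tb_t'\tilde A_t'\hat e_t-\sum_t(\Pi_tb_t)'a'\hat e_t .$$

In the last sum, replacing $b$ by $b^0$ costs $O_\prec(s)$, and (B.8) then applies.

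Put $u_t=\tilde A_t'\varepsilon_t$ and $\hat u_t=\tilde A_t'\hat e_t$. We claim that $\|\hat u-u\|\prec s\sqrt n$. In (B.3), the term $\alpha b'$ drops out by orthogonality. The terms $R$ and $(a-a^0)\gamma'$ have norm $O_\prec(s)$. The term $a^0\gamma'$ produces column sums of row averages. Finally, $\tilde A_t'E_t=A'E_t-\Pi_t'\alpha'E_t$ is controlled by $\|E\|_{\rm op}\prec1$. This proves the claim, and so

$$\sum_tb_t'\hat u_t=\sum_tb_t^{0\prime}\hat u_t+\sum_t(b_t-b_t^0)'u_t+O_\prec(s^2).$$

The second sum is $O_\prec(s)$ by (b). The first is $\Xi(A)+O_\prec(s)$, by (B.7) with $L_{it}=\tilde A_{it}'b_t^0$. ∎

### B.3 Nearly collinear designs

Define $Z_1=\langle P^\perp(\tau\nu),\varepsilon\rangle$ and $Z_2=\langle P^\perp(Ag'),\varepsilon\rangle-\Xi(A)$.

**Lemma B.5.** *Suppose Assumptions 1–4 hold.*

*(a) We have $\|w\circ\nu\|_{\rm op}\prec\sqrt n$, $K\asymp n$, $I_2\asymp n\|\eta\|^2$ and $I=(1+o(1))(I_1+I_2)\prec n$.*

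*(b) Simultaneously for all $\beta\in\mathcal B$, with some $I_\beta\asymp I$,*

$$L(\beta)-L(\beta_0)=-\tfrac12\delta^2I_\beta+O_\prec(\sqrt n),\tag{B.9}$$

$$\langle\nu,\hat e(\beta)\rangle=\langle P^\perp\nu,\varepsilon+m\rangle-\delta\tau\|\nu\|_w^2+O_\prec(\sqrt n+n|\delta|),\tag{B.10}$$

$$\langle Ag',\hat e(\beta)\rangle=Z_2+B_2-\delta I_2+O_\prec(1+\delta^2I+|\delta|\sqrt n).\tag{B.11}$$

*(c) Put $d=|\delta|+n^{-1/2}$. Simultaneously for all $\beta\in\mathcal B$, the quantities evaluated at $(\beta,\hat\Gamma(\beta))$ satisfy*

$$\hat I_1-I_1\prec n^{-1/2}I_1,\qquad\hat I_2-\hat K-I_2\prec\sqrt n+|\delta|I,\qquad\hat K-K\prec dn,$$

$$\hat B_1-B_1\prec d\sqrt{I_1},\qquad\hat B_2-B_2\prec d\sqrt n.$$

*(d) Let $\kappa\in[0,1]$ be a deterministic sequence with $\sigma^2=I_1+\kappa^2(I_2+K)>0$. Then $(Z_1+\kappa Z_2)/\sigma\Rightarrow\mathcal N(0,1)$.*

*Proof.* Put $\alpha_\beta=\alpha-\delta A$. A subscript $\beta$ means that $\alpha$ is replaced by $\alpha_\beta$, while $w$ and $\mu$ keep their true values. Assumption 4 implies $\sigma_{2r}([\alpha_\beta,A])\gtrsim\sqrt n$ uniformly on $\mathcal B$.

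(a) Up to entries $O_\prec(n^{-1/2})$, $w_{it}$ is a fixed smooth function of the bounded vectors $\alpha_i+\beta_0A_i$ and $\gamma_t$. After a smooth cutoff, this function has an absolutely convergent Fourier series. Each Fourier term multiplies $\nu$ by two diagonal unitary matrices. The remainder contributes $O_\prec(\sqrt n)$ in Frobenius norm. This proves the first bound.

Consequently $\langle\nu,V\rangle_w\prec\sqrt n\|V\|$ for $V$ of bounded rank, and $\|P_\beta\nu\|\prec\sqrt n$. The eigenvalues of $H_t$ and $G_t$ are of order $n$, so $K\asymp n$. Since $\gamma'\eta=0$,

$$\sqrt n\|\eta\|\lesssim\|M_{\alpha_\beta}A\eta'M_\gamma\|\lesssim\|P_\beta^\perp(A\eta')\|_w\lesssim\sqrt n\|\eta\| .$$

The matrix $P_\beta^\perp(Ag')=-P_\beta^\perp(A\eta')$ has bounded rank. Its $w$-inner product with $\tau\nu$ is thus $O_\prec(\sqrt{I_1I_2/n})$. This proves the rest of (a), and shows that $I_\beta=\|P_\beta^\perp X\|_w^2\asymp I$.

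(b) Apply Section B.2 to $(\alpha_\beta,\gamma)$ with $R=\delta(\tau\nu-A\eta')$, so that $s\lesssim1+|\delta|\sqrt I$. The probabilistic bounds used there concern explicit polynomials and matrices in the noises. Their coefficients are Lipschitz in $\beta$, with constants polynomial in $n$. A union bound over a polynomially fine grid makes these bounds simultaneous in $\beta$, and the remaining arguments are deterministic.

Equation (B.9) follows from (B.2). For (B.10), apply Proposition B.4(a) to $P_\beta^\perp\nu$. The tangent part $P_\beta\nu$ has coefficients of norm $O_\prec(1)$. It contributes $O_\prec(\sqrt n)$, because $\hat e\gamma=-\hat eb$ and $\hat e'\alpha_\beta=-\hat e'a$.

For (B.11), write

$$Ag'=A\gamma'-P_\beta(A\eta')-P_\beta^\perp(A\eta').$$

Apply Proposition B.4(c) to the first term and Proposition B.4(a) to the third. The second term has coefficient rows $O_\prec(n^{-1/2})$. By Proposition B.4(c), rescaled, it contributes $O_\prec(1+s^2n^{-1/2})$.

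It remains to remove the subscript $\beta$. Lemma B.1(c) shows that $P_\beta-P$ and $m_\beta-m$ are $O(|\delta|)$. Also $\Xi_\beta(A)-\Xi(A)\prec|\delta|\sqrt n$, since it is a centered quadratic form with $O(n^3)$ coefficients of size $O(|\delta|/n)$. Together with the inner product bounds in (a), this gives (B.10) and (B.11).

(c) The fitted loadings, factors and indices differ from $\alpha_\beta$, $\gamma$ and $z$ by $O_\prec(n^{-1/2})$ entrywise. Imposing the normalization in Assumption 4 changes the loadings and factors by the same order. Lemma B.1(c) gives the claims for $\hat I_1$ and $\hat B_1$. It also gives $\hat K=K_\beta+O_\prec(\sqrt n)$ and $K_\beta=K+O(n|\delta|)$.

Use the factorization of Lemma B.3, and put $U_{it}=\tilde A_{it}'b_t^0$, computed at $\alpha_\beta$. Then $P_\beta^\perp(Ab^{0\prime})=P_\beta^\perp U$, and $\|P_\beta U\|\prec1$ by Lemmas B.1(a) and B.2(a). Since $Ag'=A\hat\gamma'-A(\eta+b)'$,

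$$-\hat P^\perp(Ag')=P_\beta^\perp(A\eta')+U+P_\beta^\perp\big(A(b-b^0)'\big)+O_\prec(1).\tag{B.12}$$

The squared $w$-norms of the three terms are $I_2(1+O(|\delta|))$, $K_\beta+O_\prec(\sqrt n)$ and $O_\prec(s^2)$. The inner products of the first with the other two are $O_\prec(s\sqrt{I_2})$. The inner product of the last two is

$$\sum_tb_t^{0\prime}G_{t,\beta}(b_t-b_t^0)+O_\prec(s)=O_\prec(s),$$

by Proposition B.4(b). The remainder in (B.12) and the change from $w$ to $\hat w$ cost $O_\prec(\sqrt n)$. This proves the claim for $\hat I_2$. Pairing (B.12) with $\hat m=m_\beta+O_\prec(n^{-1/2})$ proves the claim for $\hat B_2$, because $\langle U,m_\beta\rangle\prec1$.

(d) The variable $Z_1+\kappa Z_2$ is a sum of independent centered terms, one for each period. By Lemma B.1(a), each term has $L^4$ norm $O_\prec(\sigma/\sqrt n)$. We have $\operatorname{Var}\Xi(A)=K+O(1)$, and $\operatorname{Cov}(\langle V,\varepsilon\rangle,\Xi(A))=O(\|V\|)$ for deterministic $V$. With the bounds in (a), the total variance is $(1+o(1))\sigma^2$. Lyapunov's theorem completes the proof. ∎
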